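\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newcommand{\one}{\mathbf{1}_n}

\title{\LARGE \bf A short proof of consensus for increasingly stubborn voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the concatenated Friedkin-Johnsen model of Ohlin, Bencherki and
Tegling, in which agents with opinions in $[0,1]$ grow more stubborn, with gain
$c\in[0,1]$, according to their distance from the median vote. For uniform
influence weights, those authors give the consensus condition
$\theta_{\max}+cd(0)<1$, where $\theta_{\max}$ is the largest initial
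stubbornness and $d(0)$ the initial spread of opinions. We prove it from one
elementary inequality and a telescoping product. The proof needs only the weaker
condition $\theta_{\max}e^{cd(0)}<1$ and gives a geometric rate. The same
inequality yields consensus on every strongly connected graph if stubbornness
stays bounded away from one and some agent is stubborn on each issue. This
contains their theorem on decreasing stubbornness, after a necessary correction
of its update rule.
\end{abstract}

\section{Introduction}
A basic question in opinion dynamics is whether repeated discussion brings a
group to agreement. In the DeGroot model~\cite{degroot} it typically does. In the
Friedkin-Johnsen (FJ) model~\cite{fj}, where stubborn agents keep returning to
their initial views, it typically does not. Agreement can be recovered by
concatenating FJ models, so that each discussion starts where the last one ended.
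Consensus over such sequences is studied in~\cite{tian} for fixed parameters and
in~\cite{wang23} for parameters that change between issues.

Ohlin, Bencherki and Tegling~\cite{obt} let each agent's stubbornness respond to
its distance from the median opinion. Their main result is a sufficient condition
for consensus when stubbornness increases and the weights are uniform. For a
planar system describing two special configurations, they use a Lyapunov function
and an analysis of limit sets~\cite[Thms.~3.1, 3.2]{obt}. For $n$ agents they
sketch a comparison with a worst-case trajectory~\cite[Prop.~3.1]{obt}. They also
treat decreasing stubbornness on strongly connected graphs~\cite[Thm.~4.1]{obt}.
That proof splits the transition matrix between issues into blocks, takes its sign
pattern from~\cite{tian}, and applies a convergence theorem for products of
stochastic matrices~\cite[Lemma~4]{tutorial}.

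The closest later work we know of is~\cite{wang26}, where the vote instead
switches agents between partial and full stubbornness. There, the transition
matrix is expanded in a series, its entries are bounded along paths, and the
Dobrushin coefficient is used to contract the spread of opinions. We are not aware
of another proof of the condition for increasing stubbornness in~\cite{obt}.

In this paper we work directly with the equilibrium equation of a single issue and
never form the transition matrix. Dropping one nonnegative term from that equation
gives Lemma~\ref{lem:gap}. For uniform weights, the lemma implies that every rise
in the largest stubbornness is paid for by a fall in the spread. Since the spread
can fall by at most its initial value, the main result of~\cite{obt} follows, on a
larger set of initial conditions (Section~\ref{sec:inc}). Applying the lemma along
one path settles the decreasing case (Section~\ref{sec:dec}). The update rule
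printed in~\cite{obt} for that case does not decrease stubbornness, and the
theorem fails if it is read literally. We prove it for every rule that obeys the
bounds on which the original proof relies. No outside result is used in the
proofs.

\subsection{Notation}
We write $\one$ for the all-ones vector in $\mathbb{R}^n$. The matrix
$W=[w_{ij}]$ is nonnegative with $W\one=\one$, and $\omega$ is its smallest
positive entry. A path from $i$ to $j$ in the graph $\mathcal{G}(W)$ is a sequence
$i=i_0,\ldots,i_\ell=j$ with all $w_{i_ki_{k+1}}>0$. The graph is strongly
connected if such a path exists for all $i,j$; one can then take $\ell\le n-1$.
When the issue $s$ is fixed we omit it, and a superscript $+$ denotes the value
at $s+1$.

\section{Problem setup}

\subsection{The concatenated FJ model}
Each of $n\ge2$ agents has an opinion $y_i(s,t)$ at time $t$ of issue
$s=0,1,\ldots$, and a stubbornness $\theta_i(s)\in[0,1]$. With
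$\Theta(s)=\mathrm{diag}(\theta_1(s),\ldots,\theta_n(s))$ and
$y(0,0)\in[0,1]^n$, the opinions obey
\begin{subequations}\label{eq:fj}
\begin{align}
y(s,t+1)&=(I-\Theta(s))Wy(s,t)+\Theta(s)y(s,0),\label{eq:fja}\\
y(s+1,0)&=\lim_{t\to\infty}y(s,t).\label{eq:fjb}
\end{align}
\end{subequations}
Throughout, we keep the two assumptions of~\cite{obt}.

\begin{assumption}\label{as:graph}
The graph $\mathcal{G}(W)$ is strongly connected.
\end{assumption}
\begin{assumption}\label{as:theta}
The number $\theta_{\max}:=\max_i\theta_i(0)$ lies in $(0,1)$.
\end{assumption}

It is standard that the limit in~\eqref{eq:fjb} exists whenever $\Theta(s)\ne0$;
the Appendix recalls why. Put $x(s)=y(s,0)$ and
\begin{align*}
M(s)&=\max_i x_i(s), & d(s)&=M(s)-m(s),\\
m(s)&=\min_i x_i(s), & \bar\theta(s)&=\max_i\theta_i(s).
\end{align*}
We call $d(s)$ the \emph{spread}.

\subsection{Feedback from the vote}
The outcome of the vote is the median $\mu(s)$ of the entries of $x(s)$. We use
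only that $\mu(s)\in[m(s),M(s)]$, so that
\[
\delta_i(s):=|x_i(s)-\mu(s)|\le d(s).
\]
Increasing stubbornness is modeled in~\cite{obt} by
\begin{equation}\label{eq:inc}
\theta_i^+=\theta_i+c(1-\theta_i)\delta_i^+,\qquad c\in[0,1].
\end{equation}
Since~\eqref{eq:fja} forms convex combinations, opinions remain in $[0,1]$. Hence
$\theta_i\le\theta_i^+\le1$, and the model is well defined on every issue.

\subsection{Consensus and the spread}
\begin{definition}
A trajectory \emph{reaches consensus} if $x(s)$ converges to a multiple of $\one$.
\end{definition}

Again because~\eqref{eq:fja} forms convex combinations,
\begin{equation}\label{eq:nested}
[m^+,M^+]\subseteq[m,M].
\end{equation}
Thus consensus is reached exactly when $d(s)\to0$. The following lemma is the only
other property of~\eqref{eq:fj} that we need.

\begin{lemma}\label{lem:gap}
Let $a=Wx^+$. For every agent $i$,
\begin{subequations}
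\begin{align}
M-x_i^+&\ge(1-\bar\theta)(M-a_i),\label{eq:top}\\
x_i^+-m&\ge(1-\bar\theta)(a_i-m).\label{eq:bottom}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Letting $t\to\infty$ in~\eqref{eq:fja} gives
\[
M-x_i^+=(1-\theta_i)(M-a_i)+\theta_i(M-x_i).
\]
Here $M-x_i\ge0$, and $M-a_i\ge0$ by~\eqref{eq:nested}. This
proves~\eqref{eq:top}, and~\eqref{eq:bottom} is symmetric.
\end{proof}

\section{Consensus under increasing stubbornness}\label{sec:inc}
We start with the planar system and then treat $n$ agents.

\subsection{Two agents, and one agent against all}
The two special configurations of~\cite{obt} are described by
\begin{equation}\label{eq:planar}
\delta^+=\theta\delta,\qquad \theta^+=\theta+c(1-\theta)\delta^+,
\end{equation}
with $c\in[0,1]$ and $\theta(0)\in[0,1)$. For two equally stubborn agents
$\delta(0)\in[0,\frac12]$, and for one agent facing an infinite majority
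$\delta(0)\in[0,1]$. The system maps $[0,1]^2$ into itself, so the next theorem
contains~\cite[Thms.~3.1, 3.2]{obt}.

\begin{theorem}\label{thm:planar}
Let $c\ge0$, and let the sequences $\delta(s)\ge0$ and $\theta(s)\in[0,1]$ satisfy
\begin{equation}\label{eq:ineq}
\delta^+\le\theta\delta,\qquad \theta^+\le\theta+c(1-\theta)\delta^+.
\end{equation}
Put $q=\theta(0)e^{c\delta(0)}$. Then $\theta(s)\le q$ and
$\delta(s)\le q^s\delta(0)$ for all $s$. In particular $\delta(s)\to0$ if $q<1$,
and $q<1$ holds whenever $\theta(0)+c\delta(0)<1$.
\end{theorem}
\begin{proof}
Subtracting $\theta\delta^+$ from both sides of the first inequality gives
$(1-\theta)\delta^+\le\theta(\delta-\delta^+)$. The second then yields
\[
\theta^+\le\theta\bigl(1+c(\delta-\delta^+)\bigr)
\le\theta e^{c(\delta-\delta^+)}.
\]
The exponents telescope, so
$\theta(s)\le\theta(0)e^{c(\delta(0)-\delta(s))}\le q$, and therefore
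$\delta^+\le q\delta$. For the last claim, use
$1-c\delta(0)\le e^{-c\delta(0)}$.
\end{proof}

\begin{remark}
The proof shows that $\theta e^{c\delta}$ is nonincreasing. This quantity is a
multiplicative variant of the Lyapunov function $\theta+c\delta$ of~\cite{obt}.
Using it to bound the contraction factor $\theta$ makes the study of limit sets
unnecessary.
\end{remark}

\subsection{Any number of agents}
The spread and the largest stubbornness of the actual trajectory
satisfy~\eqref{eq:ineq}, so no worst-case trajectory has to be constructed. The
following theorem contains~\cite[Prop.~3.1]{obt}.

\begin{theorem}\label{thm:main}
Consider~\eqref{eq:fj} with the update~\eqref{eq:inc}. Suppose that all rows of
$W$ are equal, as for $W=\frac1n\one\one^\top$. If
\[
q:=\theta_{\max}e^{cd(0)}<1,
\]
in particular if $\theta_{\max}+cd(0)<1$, then $d(s)\le q^sd(0)$ for all $s$ and
consensus is reached.
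\end{theorem}
\begin{proof}
All entries of $a=Wx^+$ are equal. Add~\eqref{eq:top} for an agent with
$x_i^+=M^+$ to~\eqref{eq:bottom} for an agent with $x_i^+=m^+$. This gives
$d-d^+\ge(1-\bar\theta)d$, that is,
\[
d^+\le\bar\theta d.
\]
Since $c\delta_i^+\le1$, the map $u\mapsto u+c(1-u)\delta_i^+$ is nondecreasing.
Using $\theta_i\le\bar\theta$ and then $\delta_i^+\le d^+$ in~\eqref{eq:inc}, we
get
\[
\bar\theta^+\le\bar\theta+c(1-\bar\theta)d^+.
\]
Apply Theorem~\ref{thm:planar} to $d(s)$ and $\bar\theta(s)$.
\end{proof}

\section{Consensus under decreasing stubbornness}\label{sec:dec}
We now allow any strongly connected graph. The form of the feedback turns out to
be irrelevant once stubbornness is bounded away from one.

\begin{theorem}\label{thm:dec}
Consider~\eqref{eq:fj} with any stubbornness values, possibly dependent on the
opinions, such that $0<\bar\theta(s)\le q<1$ for all $s$. Put
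$\eta=((1-q)\omega)^{n-1}$. Then $d(s)\le(1-\eta)^sd(0)$, and consensus is reached
from all initial opinions.
\end{theorem}
\begin{proof}
Let $u_i=M-x_i^+$, which lies in $[0,d]$ by~\eqref{eq:nested}. If $w_{ij}>0$,
then~\eqref{eq:top} gives
\[
u_i\ge(1-q)\sum_k w_{ik}u_k\ge(1-q)\omega\,u_j.
\]
Following a path of at most $n-1$ edges from a smallest entry of $u$ to a largest
one, we obtain $\min u\ge\eta\max u$. Hence
\[
d^+=\max u-\min u\le(1-\eta)\max u\le(1-\eta)d,
\]
and the claim follows by iteration.
\end{proof}

\begin{remark}
Tracking the gap to the largest opinion is a standard device for averaging
dynamics; see~\cite[Sec.~3.1]{tutorial}. The step along a path is the usual proof
of the local Harnack inequality on a graph. The constant $\eta$ also occurs
in~\cite[(6), (13)]{wang26}, where paths are used to bound the entries of the
transition matrix. That argument gives the factor $1-n\eta\min_i\theta_i$ when all
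agents are partially stubborn. Working with the gaps removes $\min_i\theta_i$ from
the estimate. For this reason we need neither a uniform lower bound on
stubbornness nor a separate treatment of non-stubborn agents.
\end{remark}

It remains to relate Theorem~\ref{thm:dec} to~\cite[Thm.~4.1]{obt}. The update
rule is printed there as
\begin{equation}\label{eq:printed}
\theta_i^+=\theta_i-c\theta_i\delta_i^++\varepsilon\theta_i(0),
\end{equation}
with $-1\le c\le0$ and a small $\varepsilon>0$. Taken literally, it gives
$\theta_i(s)\ge(1+s\varepsilon)\theta_i(0)$, so stubbornness leaves $[0,1]$ and
consensus can fail (Example~\ref{ex:printed}). The accompanying text describes a
decreasing stubbornness that the last term keeps from vanishing. Accordingly, the
proof in~\cite{obt} uses the rule only through two properties: non-stubborn agents
remain so, and the others keep their stubbornness between a positive constant and
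$\theta_{\max}$. Every such sequence satisfies the hypothesis of
Theorem~\ref{thm:dec} with $q=\theta_{\max}$. For definiteness, we record two
corrections of~\eqref{eq:printed}, one with a floor and one with a cap.

\begin{corollary}
Let $-1\le c\le0$ and $0<\varepsilon\le1$. Under either of the rules
\begin{align*}
\theta_i^+&=\max\{\theta_i-|c|\theta_i\delta_i^+,\ \varepsilon\theta_i(0)\},\\
\theta_i^+&=\min\{\theta_i-|c|\theta_i\delta_i^++\varepsilon\theta_i(0),\
\theta_i(0)\},
\end{align*}
the model~\eqref{eq:fj} reaches consensus from all initial opinions.
\end{corollary}
\begin{proof}
Since $0\le|c|\delta_i^+\le1$, induction gives
$\varepsilon\theta_i(0)\le\theta_i(s)\le\theta_i(0)$. Apply Theorem~\ref{thm:dec}
with $q=\theta_{\max}$.
\end{proof}

\section{Examples}
The examples below illustrate the hypotheses. None is used in the proofs.

\subsection{Increasing stubbornness}
\begin{example}
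Take uniform weights and $c=1$. If $d(0)=1$, the condition
$\theta_{\max}+cd(0)<1$ cannot be met. Theorem~\ref{thm:main} gives consensus from
every $x(0)\in[0,1]^n$ as soon as $\theta_{\max}<1/e$.
\end{example}

\begin{example}
Some restriction on the initial data is needed. In~\eqref{eq:planar}, let $c=1$,
$\delta(0)=\frac12$ and $\theta(0)=\frac34$. Substitution shows that
$\tilde\delta(s)=1-\theta(s)$ and $\tilde\theta(s)=1-\delta(s+1)$ also
solve~\eqref{eq:planar}, with $\tilde\delta(0)=\frac14$ and
$\tilde\theta(0)=\frac58$. Theorem~\ref{thm:planar} gives
$\tilde\theta(s)\le\frac58e^{1/4}<0.81$. Thus $\delta(s)>0.19$ for all $s$, and
the two agents do not reach consensus.
\end{example}

\subsection{The uncorrected decreasing rule}
\begin{example}\label{ex:printed}
Let $n=2$, $w_{ij}=\frac12$, $x(0)=[0\;\;1]^\top$ and
$\theta_1(0)=\theta_2(0)=\frac12$. Use~\eqref{eq:printed} with $c=0$, so that the
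sign convention for $c$ plays no role. Both agents then have stubbornness
$(1+s\varepsilon)/2$, which eventually exceeds one. The
iteration~\eqref{eq:fja} preserves the mean and is constant from $t=1$, so it
still has a limit. We obtain $d(s+1)=\frac12(1+s\varepsilon)d(s)$, and hence
$d(s)\to\infty$ for every $\varepsilon>0$.
\end{example}

\section{Conclusion and open questions}
Both consensus results of~\cite{obt}, the second with its update rule corrected,
follow from Lemma~\ref{lem:gap}. Adding its two halves and telescoping handles
increasing stubbornness with uniform weights. Applying one half along a path
handles decreasing stubbornness on strongly connected graphs.

The condition in Theorem~\ref{thm:main} is only sufficient. We have not determined
the exact region of consensus, nor a comparably simple condition for increasing
stubbornness on general graphs.

\section*{Appendix}
\subsection{Convergence within one issue}
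Let Assumption~\ref{as:graph} hold, let $\Theta\ne0$ have diagonal entries in
$[0,1]$, and put $A=(I-\Theta)W$. From $\one-A\one=\Theta\one$ we get
\[
\one-A^n\one=\sum_{k=0}^{n-1}A^k\Theta\one .
\]
Fix $i$ and take a shortest path, of length $\ell\in\{0,\ldots,n-1\}$, from $i$ to
the set of agents with positive stubbornness. All agents on it except the last are
non-stubborn, so $A$ agrees with $W$ along the path and
$(A^\ell\Theta\one)_i>0$. Every row sum of the nonnegative matrix $A^n$ is
therefore less than one. Thus $A^t\to0$ geometrically, and
\[
y(s,t)=A^tx(s)+\sum_{k=0}^{t-1}A^k\Theta x(s)
\]
converges as $t\to\infty$.

\end{document}
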